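\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{\mathcal{P}}{\rightarrow}}
\newcommand{\pf}[1]{\noindent{\bf PROOF#1}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf When is the orthogonal sample $t$-statistic\\ asymptotically Student?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of orthogonal samples studentises a weighted average periodogram
estimator with $M$ frequency shifted copies of itself. Subba Rao proved that the
resulting statistic is asymptotically $t_{2M}$ if the mixing coefficients are
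$O(t^{-s})$ with $s>6$ and a moment of order $p>4s/(s-6)$ is finite. We replace
this sufficient condition by a characterisation. Let $s>1/3$, $p\geq 2$ and
$p>4s/(3s-1)$. Then, for a non-degenerate estimator, the $t_{2M}$ limit holds for
all $M$ if and only if the estimator is asymptotically normal under some
normalisation. A fourth moment, a $\sqrt{T}$ rate and an invariance principle are
not required. Asymptotic normality is necessary at every polynomial mixing rate,
and the threshold for its sufficiency is sharp. We also find the limit of the
statistic when the estimator has a stable limit, which answers a question of Subba
Rao about ARCH processes.
\end{abstract}

\section{Introduction}

For independent, identically distributed observations it is known exactly when
Student's statistic can be trusted in large samples. Gin\'e, G\"otze and Mason
\cite{GGM}, settling a conjecture in \cite{LMRS}, showed that it is asymptotically
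standard normal if and only if the suitably scaled sample mean is. All the possible
limits were found in \cite{CG}, and independent triangular arrays are treated in
\cite{Mason} and \cite{Li}.

In time series the studentising factor has to account for the dependence.
Self-normalisation (\cite{Lob}, \cite{Shao}), fixed-$b$ methods (\cite{KV}) and
orthonormal series estimators (\cite{Mul}, \cite{Sun}) do this without estimating
the variance consistently. The available theory gives sufficient conditions. It
starts either from an invariance principle for the partial sums (see \cite{BTZ} for
a general version) or from explicit moment and dependence conditions, such as those
in \cite{Jir} for light tails and in \cite{MMW1}, \cite{MMW2} for regularly varying
tails. Under strong mixing, sharp conditions for the invariance principle are given
in \cite{DMR} and \cite{MP}. For quadratic statistics, mixing coefficients
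$O(t^{-s})$ and $p$ moments they amount, up to borderline cases, to $s>1$ and
$p>4s/(s-1)$. Outside this range an estimator may or may not be asymptotically
normal; see \cite{DDP} and \cite{MM} for criteria.

The method of orthogonal samples of Subba Rao \cite{SR} applies to the estimator
$A_T(\phi)=A_T(\phi;0)$, where
\[
A_T(\phi;r)=\frac1T\sum_{k=1}^T\phi(\omega_k)J_T(\omega_k)\overline{J_T(\omega_{k+r})},
\qquad
J_T(\omega)=\frac{1}{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{it\omega},
\]
and $\omega_k=2\pi k/T$. With $A(\phi)$ denoting the parameter being estimated, it
leads to the statistic
\[
T_M=\frac{A_T(\phi)-A(\phi)}{\{M^{-1}\sum_{r=1}^M|A_T(\phi;r)|^2\}^{1/2}}.
\]
Theorem 2.2 of \cite{SR}, which rests on \cite{LS}, is a joint central limit theorem
for the estimator and its shifts. It gives $T_M\Dcon t_{2M}$ for every fixed $M$ when
$s>6$ and $p>4s/(s-6)$. Our aim is to determine when this conclusion is true. The
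answer has the same form as that of \cite{GGM}: if $s>1/3$ and $p>4s/(3s-1)$, it is
true exactly when the estimator is asymptotically normal. We are not aware of an
earlier necessary and sufficient condition for a statistic of this type.

The lag one autocovariance shows informally where the number $1/3$ comes from. Let
$S_t$ be the partial sums of the centred products $X_tX_{t-1}$. The estimation error
is essentially determined by $S_T$. In contrast, summation by parts shows that the
shifts also involve averages of the form $T^{-1}\sum_te^{-it\omega_r}S_t$. (This
distinguishes $T_M$ from the subsample statistic of \cite{IM}, which uses the path
at finitely many points.) Suppose that the path climbs for $\ell$ steps and then
returns. This has no effect on $S_T$, but it changes the averages by about
$\ell^2/T$. The mixing rate allows $\ell\approx T^{1/(1+s)}$, and then $\ell^2/T$
exceeds $\sqrt T$ precisely when $s<1/3$. The work lies in showing that this is the
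only obstruction, given nothing more than convergence in distribution of $S_T$.

In Section \ref{sec:main} we state the characterisation and its analogue for stable
limits. Section \ref{sec:ex1} shows that the threshold is sharp, and Section
\ref{sec:ex2} treats the ARCH model whose limit was left open in \cite{SR}. In
Section \ref{sec:test} we apply the results to tests calibrated by the empirical
distribution of the orthogonal sample. The proofs are collected in the supplementary
material at the end of the paper.

\section{Orthogonal samples and asymptotic normality}

\subsection{Notation and assumptions}

Let $\{X_t\}$ be a strictly stationary, zero mean time series with autocovariances
$c(j)$ and strong mixing coefficients $\alpha(t)$. For
$\phi(\omega)=\sum_{j\in\mathbb Z}\phi_je^{ij\omega}$ the parameter of interest is
$A(\phi)=(2\pi)^{-1}\sum_j\phi_jc(j)$. Put $\psi_0=\phi_0$ and
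$\psi_j=\phi_j+\phi_{-j}$ for $j\ge1$. It is convenient to work with
\[
Z_T(0)=2\pi T\{A_T(\phi)-A(\phi)\},\qquad Z_T(r)=2\pi TA_T(\phi;r)\quad(r\geq1).
\]
We set $T_M=\infty$ when its denominator is zero.

\begin{assumption}\label{as}
\begin{itemize}
\item[(i)] $\alpha(t)=O(t^{-s})$ for some $s>0$, and $\|X_0\|_p<\infty$ for some
$2\le p\le\infty$.
\item[(ii)] $\phi_j=O(j^{-2})$, and the $\psi_j$ are real.
\item[(iii)] $\liminf_{T}P(|Z_T(0)|>T^{\rho})>0$ for some $0<\rho<1$.
\end{itemize}
\end{assumption}
The $\psi_j$ are real if $\phi$ is real, and also for $\phi(\omega)=e^{ij\omega}$.
Part (iii) only excludes estimators whose error is as small as $T^{-1+o(1)}$. It
takes the place of the positivity of the limiting variance $V(0)$ in \cite{SR}. The
moment and mixing conditions enter through the exponent
\begin{equation}\label{eq:theta}
\theta=\frac{1-s+2s/p}{1+s}.
\end{equation}
Note that $\theta<1/2$ if and only if $s>1/3$ and $p>4s/(3s-1)$. This holds for
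bounded series if $s>1/3$, for $p=4$ if $s>1/2$, and for $p=2$ if $s>1$.

\subsection{Characterisation of the Student limit}\label{sec:main}

Consider the following three statements.
\begin{itemize}
\item[(A)] There are constants $b_T>0$ such that $Z_T(0)/b_T\Dcon\mathcal N(0,1)$.
\item[(B)] There are constants $b_T>0$ such that for every $M$
\[
b_T^{-1}\Big(Z_T(0),\ \big\{\sqrt2\Re Z_T(r),\sqrt2\Im Z_T(r)\big\}_{r=1}^M\Big)
\Dcon\mathcal N(0,I_{2M+1}).
\]
\item[(C)] $T_M\Dcon t_{2M}$ for infinitely many fixed values of $M$.
\end{itemize}
Theorem 2.2 of \cite{SR} is statement (B) with $b_T=2\pi\sqrt{TV(0)}$.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as} holds.
\begin{itemize}
\item[(i)] Statements (B) and (C) are equivalent. In particular, (C) implies (A).
\item[(ii)] If $s>1/3$ and $p>4s/(3s-1)$, then (A), (B) and (C) are equivalent. When
they hold, there is a $\delta>0$ such that
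\begin{equation}\label{eq:unif}
\max_{1\le M\le T^\delta}\ \sup_x\big|P(T_M\le x)-P(t_{2M}\le x)\big|\rightarrow0.
\end{equation}
\end{itemize}
\end{theorem}
\pf{} See Sections \ref{sec:suff} and \ref{sec:nec}. \epf

\begin{remark}
{\rm Theorem \ref{th:main} contains the theorem of \cite{SR}. Suppose that $s>1$,
$p>4s/(s-1)$ and $V(0)>0$. If only finitely many $\psi_j$ are non-zero, (A) follows
from Lemma \ref{lem:red} and Ibragimov's central limit theorem (\cite{IL}, Theorem
18.5.3). The general case follows by truncation, since by the covariance inequality
lag $j$ contributes at most $C|\psi_j|\sqrt{(j+1)T}$ to the $L_2$ norm of the sum in
that lemma.

In \cite{SR} the weight has a bounded second derivative on $[0,2\pi]$. Such a weight
is the sum of one satisfying Assumption \ref{as}(ii) and a multiple of $\omega-\pi$.
Pairing the frequencies $k$ and $T-k-r$ shows that $\omega-\pi$ contributes to
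$Z_T(r)$ at most a constant times
$rT^{-1}\sum_{k=1}^T|J_T(\omega_k)|^2+\sum_{k=0}^r|J_T(\omega_k)|^2$. For fixed $r$
this is $O_p(1)$, because in the present range the $c(j)$ are summable.}
\end{remark}

The implication from (A) to (B) is a special case of the next result, according to
which the limit of the estimator determines that of the whole orthogonal sample.

\begin{theorem}\label{th:stable}
Suppose Assumption \ref{as} holds and $Z_T(0)/b_T\Dcon\xi$, where $\xi$ is not
constant and $\Ex|\xi|<\infty$. Then $\xi$ is strictly stable with some index
$\beta\in(1,2]$. Let $L$ be the L\'evy process with $L(1)$ distributed as $\xi$, and
put $\widehat L(r)=\int_0^1e^{-2\pi irx}dL(x)$. If $\theta<1/\beta$, then for every $M$
\[
\{Z_T(r)/b_T\}_{r=0}^M\Dcon\{\widehat L(r)\}_{r=0}^M,\qquad
T_M\Dcon\tau_M=\frac{L(1)}{\{M^{-1}\sum_{r=1}^M|\widehat L(r)|^2\}^{1/2}}.
\]
If $\beta<2$, then $\Ex\log|\tau_M|>\Ex\log|t_{2M}|$ for every $M$.
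\end{theorem}
\pf{} See Section \ref{sec:suff}. \epf

Thus, in the setting of Theorem \ref{th:stable}, a Student limit for a single value
of $M$ already forces the estimator to be asymptotically normal.

\subsection{Example 1: the threshold is sharp}\label{sec:ex1}

Given $s$ and $p$, let $\lambda=s/p$ and $s'>s$. Let $\ell$ be a random integer with
$P(\ell=j)$ proportional to $j^{-2-s'}$ for $j\geq1$, and let $e_1,\ldots,e_4$ be
independent symmetric signs, independent of $\ell$. Define a cycle of length
$2\ell+5$ by
\[
(0,e_1,e_2,0,x_0,x_1,\ldots,x_{2\ell}),\qquad x_0=e_3\ell^{\lambda},\qquad
x_m=\begin{cases}e_4x_{m-1}&1\le m\le\ell,\\-e_4x_{m-1}&\ell<m\le2\ell.\end{cases}
\]
Let $\{X_t\}$ be the stationary process formed by concatenating independent cycles,
and take $\phi(\omega)=e^{i\omega}$. Within a cycle the products $x_mx_{m-1}$ cancel,
so that their partial sums make an excursion of the kind described in the
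Introduction. The idea of using such cancellation to preserve the central limit
theorem while destroying the invariance principle is not new; see \cite{GV}.

\begin{theorem}\label{th:sharp}
For all $s>0$ and $2\le p\le\infty$, this process satisfies Assumption \ref{as}, and
(A) holds with $b_T$ proportional to $\sqrt T$. If $\theta>1/2$ and $s'$ is close
enough to $s$, then $T_M\Pcon0$ for every $M$.
\end{theorem}
\pf{} See Section \ref{sec:sharp}. \epf

In particular, for any $s<1/3$ there is a series with values in $\{-1,0,1\}$ whose
sample autocovariance is asymptotically normal at the usual rate, but for which the
method fails.

The same construction shows that Theorem \ref{th:main}(ii) cannot be obtained from an
invariance principle. Take $p=\infty$ and $1/3<s<s'<1$. Then (B) and (C) hold.
However, the highest excursion up to time $T$ has height of order $T^{1/(1+s')}$,
which is much larger than $\sqrt T$, so the partial sum process is not tight in any
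of the Skorokhod topologies.

\subsection{Example 2: ARCH innovations}\label{sec:ex2}

Let $\varepsilon_t=(1+0.7\varepsilon_{t-1}^2)^{1/2}N_t$ be stationary, where the $N_t$
are independent standard normal variables, and let
\[
X_t=\sum_{j\geq-1}w_j\varepsilon_{t-j},\qquad w_{-1}=-\frac{0.6}{1-0.6^2},\qquad
w_j=0.6^j\quad(j\geq0).
\]
This is model (iii) in Section 2.3 of \cite{SR}. Its fourth moment is infinite. The
simulations there indicate that for $\phi(\omega)=e^{i\omega}$ and $M=5$ the statistic
is not Student, and its distribution is posed as a problem.

Let $\beta\approx1.59$ be the positive root of $\Ex(0.7N_0^2)^\beta=1$. By Section 4
of \cite{DM}, $\{\varepsilon_t\}$ is strongly mixing at a geometric rate and
$T^{-1/\beta}\sum_{t=1}^T\varepsilon_t\varepsilon_{t-1}$ has a $\beta$-stable limit.
The limit is symmetric, since the signs of the products are independent, symmetric and
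independent of their moduli. Hence Theorem \ref{th:stable} applies to
$\{\varepsilon_t\}$, with $p=2$ and any $s>1$.

To pass to $\{X_t\}$, note that for fixed $r$ the sums
$\sum_te^{-it\omega_r}\varepsilon_{t-j}\varepsilon_{t-1-l}$ and
$\sum_te^{-it\omega_r}\varepsilon_{t}\varepsilon_{t-1-l+j}$ differ by $O(|j|)$ in $L_1$.
Also $\sum_jw_jw_{j+h}=0$ for $h\neq0$. Therefore
\[
\sum_{t=1}^Te^{-it\omega_r}X_tX_{t-1}
=\Big(\sum_jw_j^2\Big)\sum_{t=1}^Te^{-it\omega_r}\varepsilon_t\varepsilon_{t-1}+O_p(1).
\]
By Lemma \ref{lem:red}, which does not use mixing, the two series give the same limit.
Thus $T_5\Dcon\tau_5$, where $L$ is a symmetric $\beta$-stable L\'evy process. This
limit is not $t_{10}$, and it depends on the model only through $\beta$.

\section{Testing in time series}\label{sec:test}

To test the hypothesis $A(\phi^{(1)})=\cdots=A(\phi^{(H)})=0$, Section 3 of \cite{SR}
compares $Q_T=T\sum_{j}A_T(\phi^{(j)})^2$ with the empirical distribution function
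$\widehat F_{M,T}$ of the $2M$ variables
\[
2T\sum_{j=1}^H|\Re A_T(\phi^{(j)};r)|^2,\qquad
2T\sum_{j=1}^H|\Im A_T(\phi^{(j)};r)|^2\qquad(1\le r\le M).
\]
The cumulants of these variables are compared there, assuming at least sixteen
moments, and an almost sure Glivenko--Cantelli theorem is conjectured. We obtain the
version in probability, which is enough to justify the test.

\begin{corollary}\label{cor:gc}
Suppose Assumption \ref{as} holds for each $\phi^{(j)}$, with $\theta<1/2$. Suppose
that the null hypothesis is true and
$\{2\pi TA_T(\phi^{(j)})/b_T\}_{j=1}^H\Dcon\mathcal N(0,\Sigma)$, where $\Sigma$ has
positive diagonal. Then there is a $\delta>0$ such that, if $M\rightarrow\infty$ and
$M\le T^\delta$,
\[
\sup_x\big|\widehat F_{M,T}(x)-P(Q_T\le x)\big|\Pcon0.
\]
\end{corollary}
\pf{} See Section \ref{sec:gc}. \epf

\section*{Concluding Remarks}

Above the threshold $\theta=1/2$ the orthogonal sample can be invalid for an
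asymptotically normal estimator. Below it, the method is valid exactly when the
estimator is asymptotically normal, so any central limit theorem for $A_T(\phi)$
justifies it. We have not settled the boundary case $\theta=1/2$, the best value of
$\delta$ in (\ref{eq:unif}), or the almost sure form of Corollary \ref{cor:gc}. Nor do
we know whether one value of $M$ suffices in (C) when the estimator is not assumed to
have a limit distribution.

\appendix
\section*{Supplementary material}

Throughout, $C$ denotes a constant that may change from line to line. We use the
inequality of \cite{VR}: if $F_1,\ldots,F_k$ are complex variables with $|F_v|\le1$,
which are functions of stretches of $\{X_t\}$ lying at least $g$ apart, then
\begin{equation}\label{eq:VR}
\Big|\Ex\prod_vF_v-\prod_v\Ex F_v\Big|\le16k\alpha(g).
\end{equation}

\section{Proofs for Section 2}

\subsection{Reduction to weighted sums}

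Define
\[
Y_t=\sum_{j\geq0}\psi_j\{X_tX_{t-j}-c(j)\},\qquad S_n=\sum_{t=1}^nY_t,\qquad
\chi_n(u)=\Ex e^{iuS_n}.
\]
The sequence $\{Y_t\}$ is real, stationary and centred, and $\|Y_0\|_{p/2}<\infty$. Let
$Y^*_{t,m}$ be obtained from $Y_{t+m}$ by keeping only the lags $j<m$. It is a function
of $X_{t+1},\ldots,X_{t+m}$, and
\begin{equation}\label{eq:star}
\Ex|Y_{t+m}-Y^*_{t,m}|\le C/m.
\end{equation}

\begin{lemma}\label{lem:red}
There are variables $D_T$ with $\|D_T\|_{p/2}\le C\log(T+1)$ such that
\[
\Big|Z_T(r)-\sum_{t=1}^Te^{-it\omega_r}Y_t\Big|\le(1+r)D_T\qquad(0\le r<T).
\]
\end{lemma}
\pf{} Let $[t]\in\{1,\ldots,T\}$ denote $t$ modulo $T$. Summing over the frequencies
gives $2\pi TA_T(\phi;r)=\sum_j\phi_jU_j$, where
$U_j=\sum_{t=1}^Te^{-it\omega_r}X_tX_{[t-j]}$. For $j\ge1$ we have
$U_{-j}=e^{ij\omega_r}U_j$, so that
\[
|U_{-j}-U_j|\le2\pi r\min(j,T)\,T^{-1}\sum_{t=1}^TX_t^2.
\]
Replacing $X_{[t-j]}$ by $X_{t-j}$ changes at most $\min(j,T)$ terms of $U_j$. Since
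$\sum_j|\phi_j|\min(|j|,T)\le C\log(T+1)$ and $\sum_te^{-it\omega_r}=0$ for $0<r<T$, the
result follows. \epf

\subsection{Tail bounds from convergence in distribution}

In this subsection Assumption \ref{as} holds and $Z_T(0)/b_T\Dcon\xi$, where $\xi$ is not
constant and is integrable. Assumption \ref{as}(iii) gives $b_T\geq T^\rho/C$, so
$S_T/b_T\Dcon\xi$ by Lemma \ref{lem:red}. The first lemma adapts Theorem 18.1.1 of
\cite{IL} to $\{Y_t\}$, which need not be mixing.

\begin{lemma}\label{lem:rv}
The variable $\xi$ is strictly stable with index $\beta\in(1,2]$, and $b_T$ is regularly
varying with index $1/\beta$.
\end{lemma}
\pf{} Discarding $g$ terms and using (\ref{eq:VR}) and (\ref{eq:star}), we obtain
\begin{equation}\label{eq:fact}
|\chi_{m+n}(u)-\chi_m(u)\chi_n(u)|\le C\alpha(g)+C|u|\{g+\log(m+n)\}.
\end{equation}
With $g=\lceil\log(m+n)\rceil$ this tends to zero if $m+n\rightarrow\infty$ and
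$u=O((m+n)^{-\rho})$. Let $\chi$ be the characteristic function of $\xi$. Then
$\chi_{kn}(u/b_n)\rightarrow\chi(u)^k$ for every fixed $k$. By convergence of types,
$\xi$ is strictly stable with some index $\beta$, and $b_{kn}/b_n\rightarrow k^{1/\beta}$.
Integrability gives $\beta>1$. Also $b_{n+1}/b_n\rightarrow1$, because
$Y_{n+1}/b_n\Pcon0$. Hence $b_{\lfloor xn\rfloor}/b_n\rightarrow x^{1/\beta}$ for rational
$x>0$.

To extend this to real $x$ it suffices to show that
$\limsup_T\max_{m\le T}b_m/b_T\le1$. Otherwise $b_T/b_m\rightarrow y<1$ along a
subsequence, with $m\le T$ and necessarily $m\rightarrow\infty$. Then (\ref{eq:fact}) at
$u=1/b_m$ gives $|\chi(y)|\le|\chi(1)|$. This is false, as
$|\chi(u)|=\exp(-a|u|^\beta)$ with $a>0$. \epf

Fix $q\in(1,\beta)$ and put $a_n=\max_{m\le n}\Ex|S_m|$. The next lemma is the main step.
It uses tightness at sample sizes much larger than $n$ to control the tails of $S_n$.

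\begin{lemma}\label{lem:tail}
For all $m\le n$, $\ell\le n$ and $y>0$,
\begin{equation}\label{eq:tail}
P(|S_m|>y)\le C\Big\{\Big(\frac{b_n}{y}\Big)^q+\frac{a_\ell+\log(n+1)}{y}+\alpha(\ell)\Big\}.
\end{equation}
Consequently, for $y_0\geq1$,
\begin{equation}\label{eq:int}
\Ex\min(|S_m|,y_0)\le C\big[b_n+\{a_\ell+\log(n+1)\}\log(ey_0)+y_0\alpha(\ell)\big].
\end{equation}
\end{lemma}
\pf{} For $u\neq0$ let
$\Delta(u)=(|u|b_n)^q+|u|\{a_\ell+\log(n+1)\}+\alpha(\ell)$. For $K\geq1$, split
$S_{K(m+\ell)}$ into $K$ sums of length $m$, each followed by a gap of length $\ell$.
Each gap contributes at most $a_\ell$ in $L_1$. By (\ref{eq:VR}) and (\ref{eq:star}),
\[
|\chi_{K(m+\ell)}(u)-\chi_m(u)^K|\le CK\Delta(u).
\]
By regular variation, $b_j\le CK^{1/q}b_n$ for all $j\le2Kn$, and the sequence $S_j/b_j$
is tight. Hence there is an $\epsilon>0$, not depending on $m,n,\ell,K$ or $u$, such that
$K\Delta(u)\le\epsilon$ implies both $|\chi_{K(m+\ell)}(u)|\geq3/4$ and
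$|\chi_m(u)|^K\geq1/2$. If $\Delta(u)\le\epsilon$ we take
$K=\lfloor\epsilon/\Delta(u)\rfloor$ and obtain
\[
1-|\chi_m(u)|^2\le\frac{2\log2}{K}\le C\Delta(u).
\]
The outer inequality is trivial if $\Delta(u)>\epsilon$. Let $S_m'$ be an independent copy
of $S_m$. The truncation inequality for characteristic functions now gives
$P(|S_m-S_m'|\geq y/2)\le C\Delta(1/y)$. The medians of $S_m$, $m\le n$, are bounded in
modulus by $C_1b_n$ for some $C_1$. Thus (\ref{eq:tail}) follows from the symmetrisation
inequality if $y\geq2C_1b_n$, and it is trivial otherwise. Integrating over $(0,y_0)$
gives (\ref{eq:int}). \epf

Since $a_\ell$ appears on the right of (\ref{eq:int}), the bound can be fed back into
itself.

\begin{lemma}\label{lem:boot}
Let $p<\infty$ and $\gamma=1-s+2s/p$. Then $a_n\le n^{\max(1/\beta,\gamma)+o(1)}$.
\end{lemma}
\pf{} Take $y_0=n^{1+2s/p}$ and $\ell=\lceil n^{1-\epsilon}\rceil$, where $0<\epsilon<1$.
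For $m\le n$, Minkowski's inequality gives
\[
\Ex(|S_m|-y_0)^+\le y_0^{1-p/2}\,\Ex|S_m|^{p/2}\le Cn^\gamma.
\]
Together with (\ref{eq:int}) this yields
$a_n\le C\{b_n+(a_\ell+\log n)\log n+n^{\gamma+s\epsilon}\}$. Let
$h=\limsup_n\log a_n/\log n$, which is at most one. Then
$h\le\max\{1/\beta,(1-\epsilon)h,\gamma+s\epsilon\}$. As $1/\beta>0$, it follows that
$h\le\max\{1/\beta,\gamma+s\epsilon\}$. Now let $\epsilon\rightarrow0$. \epf

\subsection{Blocks}

Here we use only Assumption \ref{as}. Let $\kappa>0$ satisfy $\kappa(1+2/s)<\rho/2$, and
from now on put
\[
k=\lfloor T^\kappa\rfloor,\qquad n=\lfloor T/k\rfloor,\qquad g=\lceil k^{2/s}\rceil.
\]
Then $k\alpha(g)\rightarrow0$, $k(g+\log T)=O(T^{\rho/2})$, and $g<n$ for large $T$. Fix an
integer $d$ with $\kappa(d+1)\geq1$. For $1\le v\le k$ define
$W_v=(W_{v,0},\ldots,W_{v,d})$ by
\[
W_{v,j}=\frac1{j!}\sum_{m=1}^{n-g}\Big(\frac{2\pi(n-m)}{T}\Big)^jY^*_{(v-1)n,m}.
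\]
The $W_v$ are identically distributed. By (\ref{eq:VR}), the characteristic function of
any sum $\sum_vf_v(W_v)$ is within $16k\alpha(g)$ of the one obtained from independent
copies of the $W_v$. Hence tightness and weak limits of such sums may be established as
if the $W_v$ were independent.

For an array $\eta_1,\ldots,\eta_k$ write $\widehat\eta(r)=\sum_v\eta_ve^{-2\pi irv/k}$.
Adding the same constant to every $\eta_v$ does not change $\widehat\eta(r)$ for $0<r<k$.
For a real L\'evy process $L$, let $[L]$ be its quadratic variation on $[0,1]$. Part (ii)
below is an analogue of Wiener's formula for the atoms of a measure.

\begin{lemma}\label{lem:array}
Let $\eta_v=f_T(W_v)$ be random vectors such that $\sum_v\eta_v$ converges in distribution.
Then the limit is $L(1)$ for a L\'evy process $L$, and the following hold.
\begin{itemize}
\item[(i)] For fixed $M$, $\{\widehat\eta(r)\}_{r=0}^M\Dcon\{\widehat L(r)\}_{r=0}^M$.
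\item[(ii)] If the $\eta_v$ are real, $M\rightarrow\infty$ and $M<k/2$, then
$\big(\widehat\eta(0),M^{-1}\sum_{r=1}^M|\widehat\eta(r)|^2\big)\Dcon(L(1),[L])$.
\end{itemize}
\end{lemma}
\pf{} By the classical theory of triangular arrays (\cite{Kal}, Chapter 15), the limit is
infinitely divisible and, locally uniformly in $u$,
\begin{equation}\label{eq:exp}
k\big(\Ex e^{iu'\eta_1}-1\big)\rightarrow\Psi(u)=\log\Ex e^{iu'L(1)}.
\end{equation}
Thus $\prod_v\Ex e^{iw(v/k)'\eta_v}\rightarrow\exp\int_0^1\Psi(w(x))dx$ for continuous $w$,
which gives (i).

For (ii), write $M^{-1}\sum_r|\widehat\eta(r)|^2=\eta'Q\eta$, where
$Q_{vw}=M^{-1}\sum_{r=1}^M\cos\{2\pi r(v-w)/k\}$. If $G\sim\mathcal N(0,Q)$ is independent
of the data, then for $z>0$
\[
\Ex\exp\{iu\widehat\eta(0)-z\eta'Q\eta/2\}=\Ex\prod_v\exp\{i(u+\sqrt zG_v)\eta_v\}.
\]
Applying (\ref{eq:VR}) conditionally on $G$, we may again assume that the $\eta_v$ are
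independent.

The convergence criteria for arrays give $\limsup_TkP(|\eta_1|>R)\rightarrow0$ as
$R\rightarrow\infty$. They also show that for fixed $R$ the mean and second moment of
$\eta_11(|\eta_1|\le R)$ are $O(1/k)$. Let $\bar\eta_v$ be $\eta_v1(|\eta_v|\le R)$ minus
its mean. On the event $\max_v|\eta_v|\le R$ we have
\[
\eta'Q\eta=\bar\eta'Q\bar\eta=\sum_v\eta_v^2+\sum_{v\neq w}Q_{vw}\bar\eta_v\bar\eta_w+o_p(1).
\]
Since $\sum_{v,w}Q_{vw}^2=k^2/(2M)$, the last sum has second moment $O(1/M)$. Hence
$\eta'Q\eta=\sum_v\eta_v^2+o_p(1)$. Finally, $k\{\Ex f(\eta_1)-f(0)\}$ converges to the
generator of $L$ applied to $f$ at zero, for every bounded twice continuously
differentiable $f$. The choice $f(y)=e^{iuy-zy^2}$ shows that
$(\sum_v\eta_v,\sum_v\eta_v^2)\Dcon(L(1),[L])$. \epf

\subsection{Sufficiency}\label{sec:suff}

\pf{ of Theorem \ref{th:stable}} The first assertion is Lemma \ref{lem:rv}. As the
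inequality $\theta<1/\beta$ is strict, we may assume that $p<\infty$. Put
$\eta_v=W_{v,0}/b_T$. We show that if $\kappa$ is small enough, then for some
$0<\delta<\kappa$
\begin{equation}\label{eq:approx}
\max_{0\le r\le T^\delta}|Z_T(r)/b_T-\widehat\eta(r)|\Pcon0.
\end{equation}

Use Lemma \ref{lem:red} and discard the last $T-kn<k$ terms. Summation by parts over
$(v-1)n<t\le vn$ replaces $e^{-it\omega_r}$ by $e^{-ivn\omega_r}$, at a total cost of at
most $2\pi rR_T$, where
\[
R_T=\frac1T\sum_{v=0}^{k-1}\sum_{m=1}^n|S_{vn+m}-S_{vn}|.
\]
Next, $|vn/T-v/k|\le k/T$, and by (\ref{eq:star}) the sum $S_{vn}-S_{(v-1)n}$ differs from
$W_{v,0}$ by $O(g+\log T)$ in $L_1$. Therefore, for $0\le r<T$,
\begin{equation}\label{eq:err}
|Z_T(r)-b_T\widehat\eta(r)|\le2\pi rR_T+(1+r)D_T',\qquad\Ex D_T'=O(T^{\rho/2}).
\end{equation}

To bound $R_T$, recall that $\theta=\gamma/(1+s)<1/\beta$. We can thus choose $\epsilon>0$
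and $\kappa$ so small that $\sigma=(1+s)^{-1}+\epsilon$ satisfies
$\sigma\max(1/\beta,\gamma)<1/\beta$ and $\sigma<1-\kappa$. Put
\[
\ell=\lceil T^{\sigma}\rceil,\qquad N=T/\ell,\qquad
d_T=b_n+\{a_\ell+\log(T+1)\}\log T.
\]
Then $\ell\le n$ for large $T$, $N\rightarrow\infty$ and $N\alpha(\ell)\rightarrow0$. By
Lemmas \ref{lem:rv} and \ref{lem:boot}, $d_T/b_T=O(T^{-2\delta})$ for some
$0<\delta<\kappa$.

Rounding each $m$ in $R_T$ down to a multiple of $\ell$ changes $R_T$ by at most $a_\ell$
in $L_1$. The rounded sum is at most $N^{-1}$ times the sum of the variables
$|S_{vn+j\ell}-S_{vn}|$, $0\le v<k$, $1\le j\le n/\ell$, and there are at most $N$ of
these. Let $y_0=Nd_T$. By (\ref{eq:tail}), the probability that any of them exceeds $y_0$
is at most
\[
C\{N^{1-q}+1/\log T+N\alpha(\ell)\}\rightarrow0.
\]
By (\ref{eq:int}), each of them has mean $O(d_T)$ after truncation at $y_0$. Hence
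$R_T=O_p(d_T)$. Since $b_T\geq T^\rho/C$ and $\delta<\rho/2$, (\ref{eq:approx}) follows
from (\ref{eq:err}).

The case $r=0$ of (\ref{eq:approx}) gives $\sum_v\eta_v\Dcon\xi$, so the joint convergence
follows from Lemma \ref{lem:array}(i). The variable $\Re\widehat L(1)$ is stable and
non-degenerate, hence almost surely non-zero. Therefore $T_M\Dcon\tau_M$.

It remains to compare the logarithmic moments. A strictly stable variable with
characteristic function $\exp(-zu^\beta)$ for $u>0$ has logarithmic moment
$\beta^{-1}\log|z|+C_\beta$ (see \cite{Zol}; this follows from
$\log|x|=\int_0^\infty(\cos u-\cos ux)u^{-1}du$ and Frullani's integral). If $L(1)$ has
parameter $z$, then $\int h\,dL$ has parameter $z\int h_+^\beta+\bar z\int h_-^\beta$. Thus
\[
\Ex\log\Big|\int_0^1h\,dL\Big|\le\Ex\log|L(1)|+\log\|h\|_\beta,
\]
with equality for Brownian motion. Let
$\Lambda=\{\sqrt2\Re\widehat L(r),\sqrt2\Im\widehat L(r)\}_{r=1}^M$. For a unit vector
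$e\in\mathbb R^{2M}$ we have $e'\Lambda=\int h_e\,dL$, where $\|h_e\|_2=1$ and $|h_e|$ is
not constant. So $\|h_e\|_\beta<1$ if $\beta<2$. The average of $\log|e'\Lambda|$ over the
unit sphere is $\log\|\Lambda\|$ plus a constant depending only on $M$. Averaging over $e$
and comparing with the Brownian case gives
\[
\Ex\log|\tau_M|\geq\Ex\log|t_{2M}|-\mathop{\rm ave}_e\log\|h_e\|_\beta>\Ex\log|t_{2M}|.
\]
\epf

\pf{ of Theorem \ref{th:main}(ii)} Theorem \ref{th:stable} with $\beta=2$ shows that (A)
implies (B). The other implications are in part (i), which is proved below. For
(\ref{eq:unif}) it suffices to consider subsequences along which $M\le T^\delta$ is either
constant or tends to infinity. The first case follows from (B). In the second,
(\ref{eq:approx}) and Lemma \ref{lem:array}(ii) give
$M^{-1}\sum_{r=1}^M|Z_T(r)/b_T|^2\Pcon1$, so that $T_M$ and $t_{2M}$ both converge to
$\mathcal N(0,1)$. In both cases P\'olya's theorem gives uniformity in $x$. \epf

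\subsection{Necessity}\label{sec:nec}

We need the following property of L\'evy processes. It belongs to the theory of
self-normalised independent arrays (see \cite{Mason}, \cite{Li}). We include a short
proof, based on the moment argument of \cite{GGM}.

\begin{lemma}\label{lem:levy}
Let $L$ be a real L\'evy process, $U=L(1)$ and $V=[L]$. If $V>0$ almost surely and
$U/\sqrt V$ is standard normal, then $L$ is a Brownian motion without drift.
\end{lemma}
\pf{} Let $\sigma^2$ be the Gaussian variance and $\nu$ the L\'evy measure. Then
$\Ex e^{-zV}=e^{-\Phi(z)}$, where $\Phi(z)=\sigma^2z+\int(1-e^{-zy^2})\nu(dy)$, and
$\Phi(\infty)=\infty$ because $V>0$. Under the probability $e^{\Phi(z)-zV}dP$, the variable
$U$ is infinitely divisible with Gaussian variance $\sigma^2$ and L\'evy measure
$e^{-zy^2}\nu(dy)$. Its second and fourth cumulants are therefore $\Phi'(z)$ and
$-\Phi''(z)$. Denote its mean by $m(z)$. Since $V^{-1}=\int_0^\infty e^{-zV}dz$,
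\[
1=\Ex\frac{U^2}{V}=\int_0^\infty(\Phi'+m^2)e^{-\Phi}dz=1+\int_0^\infty m^2e^{-\Phi}dz.
\]
Hence $m=0$ almost everywhere. Using $V^{-2}=\int_0^\infty ze^{-zV}dz$ we then obtain
\[
3=\Ex\frac{U^4}{V^2}=\int_0^\infty z(3\Phi'^2-\Phi'')e^{-\Phi}dz,\qquad
1=\Ex\frac{V^2}{V^2}=\int_0^\infty z(\Phi'^2-\Phi'')e^{-\Phi}dz.
\]
Thus $\int_0^\infty z\Phi''e^{-\Phi}dz=0$. As $\Phi''(z)=-\int y^4e^{-zy^2}\nu(dy)$, this
forces $\nu=0$, and then $m=0$ shows that there is no drift. \epf

\pf{ of Theorem \ref{th:main}(i)} By the continuous mapping theorem, (B) implies (C).
Conversely, suppose that $T_M\Dcon t_{2M}$ for every $M$ in an infinite set $\mathcal M$.
We show that every subsequence of sample sizes has a further subsequence along which (B)
holds with some normalisation. Along such a subsequence the normalisation is asymptotic to
the median of $|Z_T(0)|$ divided by the median of $|\mathcal N(0,1)|$. With this choice of
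$b_T$, (B) will therefore hold along the whole sequence. Below we pass to subsequences
without changing the notation.

\medskip\noindent\emph{Step 1: decomposition.} For $x=(x_0,\ldots,x_d)$ let
$P_r(x)=\sum_{j=0}^d(ir)^jx_j$, with $P_0(x)=x_0$. For $t=(v-1)n+m$, expand
$e^{-it\omega_r}=e^{-ivn\omega_r}e^{i(n-m)\omega_r}$ to order $d$ in $(n-m)\omega_r$. For
fixed $r$ the remainder is $O(k^{-d-1})=O(1/T)$. Treating the other errors as in
(\ref{eq:err}), we obtain
\begin{equation}\label{eq:jet}
Z_T(r)=\sum_{v=1}^ke^{-2\pi irv/k}P_r(W_v)+O_p(T^{\rho/2}).
\end{equation}

Let $W_1'$ be an independent copy of $W_1$, and let $b_T$ be the smallest $b\geq T^\rho$
such that $k\Ex\min(1,\|W_1-W_1'\|^2/b^2)\le1$. By Fubini's theorem there is a constant
vector $\mu_T$ for which $\zeta_v=(W_v-\mu_T)/b_T$ satisfies
\[
k\Ex\min(1,\|\zeta_1\|^2)\le1.
\]
We may assume that $kP(\|\zeta_1\|>R)\rightarrow\lambda_R$ for every integer $R\geq1$. Let
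$\lambda=\lim_R\lambda_R\le1$, and choose $r_T\rightarrow\infty$ so slowly that
$kP(\|\zeta_1\|>r_T)\rightarrow\lambda$. Call $v$ \emph{large} if $\|\zeta_v\|>r_T$. The
number $\Pi_T$ of large indices converges in distribution to a Poisson variable with mean
$\lambda$. Put
\[
\eta_v=\zeta_v1(\|\zeta_v\|\le r_T)-\Ex\{\zeta_11(\|\zeta_1\|\le1)\}.
\]
Then $\widehat\eta(r)$ is tight for every fixed $r$. Indeed, for independent blocks, the
centred terms with $\|\zeta_v\|\le1$ contribute a sum with second moment at most one. Those
with $1<\|\zeta_v\|\le R$ contribute at most $R$ in $L_1$. Those with
$R<\|\zeta_v\|\le r_T$ are present with probability at most $\lambda_R-\lambda+o(1)$.

By (\ref{eq:jet}) there are constants $c_T$ such that for every fixed $r$
\begin{equation}\label{eq:dec}
\frac{Z_T(r)}{b_T}=c_T1(r=0)+P_r(\widehat\eta(r))
+\sum_{v\ {\rm large}}e^{-2\pi irv/k}P_r(\zeta_v)+o_p(1).
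\end{equation}
The event $\Pi_T=0$ has limiting probability $e^{-\lambda}>0$, and on it
$Z_T(r)/b_T=O_p(1)$ for $r\geq1$. Since $T_M$ is tight for $M\in\mathcal M$, the sequence
$c_T$ must be bounded.

\medskip\noindent\emph{Step 2: there are no large indices.} Suppose that $\lambda>0$. We may
assume that the conditional distribution of $\zeta_1/\|\zeta_1\|$, given that $1$ is large,
converges to that of a random unit vector $\Theta$. For $M>d$ the function
\[
h_M(x)=|x_0|\Big/\Big\{M^{-1}\sum_{r=1}^M|P_r(x)|^2\Big\}^{1/2}
\]
is continuous on the unit sphere, because a non-zero polynomial of degree at most $d$ cannot
have $M$ roots. As $M\rightarrow\infty$, $h_M(x)$ tends to one if $x_1=\cdots=x_d=0$, and to
zero otherwise.

If $v$ is the only large index, dividing (\ref{eq:dec}) by $\|\zeta_v\|$ gives
$|T_M|=h_M(\zeta_v/\|\zeta_v\|)+o_p(1)$. Let $O_\epsilon$ be the open
$\epsilon$-neighbourhood of $\{0,1\}$. By the portmanteau theorem, for $M\in\mathcal M$ with
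$M>d$,
\[
P(|t_{2M}|\in O_{2\epsilon})\geq\lambda e^{-\lambda}-\lambda P(h_M(\Theta)\notin O_\epsilon).
\]
Letting $M\rightarrow\infty$ and then $\epsilon\rightarrow0$ gives $\lambda e^{-\lambda}\le0$,
a contradiction. Hence $\lambda=0$.

Add $c_T/k$ to the coordinate $\eta_{v,0}$ of each $\eta_v$. By tightness we may assume that
$\sum_v\eta_v\Dcon L(1)$ for a L\'evy process $L=(L_0,\ldots,L_d)$. Then (\ref{eq:dec})
becomes
\begin{equation}\label{eq:dec2}
Z_T(r)/b_T=P_r(\widehat\eta(r))+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: $L$ is not deterministic.} If it were, then for independent
copies the sum of the symmetrised $\eta_v$ would tend to zero in probability. As $\lambda=0$,
this gives $k\Ex\min(1,\|W_1-W_1'\|^2/b_T^2)\rightarrow0$. By the minimality of $b_T$ we would
have $b_T=T^\rho$ for large $T$. Moreover $Z_T(r)/b_T\Pcon0$ for $r\geq1$, by
(\ref{eq:dec2}) and Lemma \ref{lem:array}(i). Assumption \ref{as}(iii) would then contradict
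the tightness of $T_M$.

\medskip\noindent\emph{Step 4: only $L_0$ is random.} Let $J$ be the largest index for which
$L_J$ is not deterministic, so that $P([L_J]>0)>0$. For $j>J$ and $r\geq1$ the coordinate
$\widehat\eta_j(r)$ tends to zero in probability. We can therefore let $M\rightarrow\infty$
with $T$, within $\mathcal M$, so slowly that $M<k/2$, $T_M\Dcon\mathcal N(0,1)$ and
\begin{equation}\label{eq:slow}
\max_{1\le r\le M}\Big|Z_T(r)/b_T-\sum_{j=0}^J(ir)^j\widehat\eta_j(r)\Big|\Pcon0.
\end{equation}
Both $Z_T(0)/b_T$ and $1/T_M$ are tight, so $M^{-1}\sum_{r=1}^M|Z_T(r)/b_T|^2=O_p(1)$.

Suppose that $J\geq1$. Then, uniformly in $1\le r\le M$,
\[
|\widehat\eta_J(r)|\le\frac1r\Big\{|Z_T(r)/b_T|+\sum_{j<J}|\widehat\eta_j(r)|+o_p(1)\Big\}.
\]
By Lemma \ref{lem:array}(ii), the average over $r\le M$ of the square of the expression in
braces is $O_p(1)$. Splitting the sum at a fixed $R$ gives
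$M^{-1}\sum_r|\widehat\eta_J(r)|^2\le o_p(1)+R^{-2}O_p(1)$, where the $O_p(1)$ term does not
depend on $R$. By the same lemma $[L_J]=0$ almost surely, a contradiction. Hence $J=0$.

\medskip\noindent\emph{Step 5: $L_0$ is Brownian.} By (\ref{eq:dec2}), (\ref{eq:slow}) and
Lemma \ref{lem:array}(ii),
\[
\Big(Z_T(0)/b_T,\ M^{-1}\sum_{r=1}^M|Z_T(r)/b_T|^2\Big)\Dcon(U,V)=(L_0(1),[L_0]).
\]
Since $T_M\Dcon\mathcal N(0,1)$, we have $P(V=0,U\neq0)=0$, and $U/\sqrt V$ has no atoms on
the event $V>0$. If $P(V=0)>0$, then $L_0$ is a non-trivial compound Poisson process plus a
drift. The drift is the value of $U$ on the event $V=0$, so it vanishes. But then
$|U|/\sqrt V=1$ whenever there is exactly one jump, which is an atom. Hence $V>0$ almost
surely, and $U/\sqrt V$ is standard normal.

By Lemma \ref{lem:levy}, $L_0$ is a Brownian motion without drift, with some variance
$\sigma^2>0$. Now (\ref{eq:dec2}) and Lemma \ref{lem:array}(i) give (B) along the
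subsequence, with normalisation $\sigma b_T$. \epf

\subsection{Sharpness}\label{sec:sharp}

\pf{ of Theorem \ref{th:sharp}} Let $\Gamma=2\ell+5$ be the cycle length and
$\mu=\Ex\Gamma$. Then $\Gamma$ is aperiodic and $\Ex\Gamma^{1+s}<\infty$. By symmetry
$\Ex X_0=0$ and $c(1)=0$. If $p<\infty$ then $\Ex|X_0|^p\le C\Ex\ell^{1+\lambda p}<\infty$,
and if $p=\infty$ then $|X_0|\le1$.

For the mixing rate, let $u_t$ be the renewal sequence of $\Gamma$, with $u_{-1}=0$. We have
\[
\sum_{t\geq0}(u_t-u_{t-1})z^t=\Big\{\sum_{t\geq0}P(\Gamma>t)z^t\Big\}^{-1}.
\]
The series in braces has no zero in $|z|\le1$, by aperiodicity, and its coefficients are
summable against $(1+t)^s$. Wiener's lemma for this weight gives
$\sum_tt^s|u_t-u_{t-1}|<\infty$, and hence $|u_t-1/\mu|=O(t^{-s})$.

Given that a cycle starts at time $0$, the cycle covering time $t$ has age $j$ with
probability $u_{t-j}P(\Gamma>j)$. The stationary probability is $P(\Gamma>j)/\mu$. Splitting
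at $j=t/2$ shows that these two distributions are $O(t^{-s})$ apart in total variation. The
age determines the conditional law of $\{X_m\}_{m\geq t}$. Finally, in the stationary process
a new cycle starts in $(0,t/2]$ except with probability $O(t^{-s})$. Conditioning on the first
such start gives $\alpha(t)=O(t^{-s})$.

Here $Y_t=X_tX_{t-1}$, and the sum of $Y_t$ over a complete cycle is $e_1e_2$. The two
incomplete cycles at the ends of the sample contribute $O_p(1)$, by stationarity. The number
of complete cycles is asymptotic to $T/\mu$ and is independent of the signs. Thus
$Z_T(0)/\sqrt{T/\mu}\Dcon\mathcal N(0,1)$, which proves (A) and Assumption \ref{as}(iii).

Now let $\theta>1/2$, that is, $(2+2\lambda)/(1+s)>3/2$. For $s'$ close to $s$ there are
$a<1/(1+s')$ and $\epsilon>0$ with $a(2+2\lambda)=3/2+\epsilon$. Since $P(\ell\geq j)$ is of
order $j^{-1-s'}$, the number $K_T$ of complete cycles with $T^a\le\ell\le T/2$ tends to
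infinity in probability. The products $x_mx_{m-1}$ of such a cycle contribute $e_4z$ to
$\sum_te^{-it\omega_1}Y_t$, where $z$ does not depend on the signs and
\[
|z|=\ell^{2\lambda}\frac{|1-e^{-i\ell\omega_1}|^2}{|1-e^{-i\omega_1}|}
\geq\frac{\ell^{2+2\lambda}}{T}\geq T^{1/2+\epsilon}.
\]
Condition on everything except the signs $e_4$ of these cycles. Either the real parts or the
imaginary parts of at least $K_T/2$ of the numbers $z$ have modulus at least
$T^{1/2+\epsilon}/\sqrt2$. By \cite{Erd}, a sum of $K$ real numbers of modulus at least one,
with independent symmetric signs, falls in a given interval of length less than two with
probability at most $C/\sqrt K$. Hence
\[
P\Big(\Big|\sum_{t=1}^Te^{-it\omega_1}Y_t\Big|\le T^{1/2+\epsilon}/2\Big)\rightarrow0.
\]
By Lemma \ref{lem:red}, $|T_M|\le\sqrt M\,|Z_T(0)|/|Z_T(1)|\Pcon0$. \epf

\section{Proof for Section 3}\label{sec:gc}

\pf{ of Corollary \ref{cor:gc}} Choose $\rho$, $\kappa$ and $\delta$ so small that
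(\ref{eq:approx}) holds for every $\phi^{(j)}$ with the same blocks. Let
$\eta_v\in\mathbb R^H$ collect the resulting block sums. Then
$\sum_v\eta_v\Dcon\mathcal N(0,\Sigma)$, so (\ref{eq:exp}) holds with
$\Psi(u)=-u'\Sigma u/2$.

The functions $\sqrt2\cos(2\pi rv/k)$ and $\sqrt2\sin(2\pi rv/k)$, $1\le r<k/2$, are uniformly
bounded and are orthonormal for the uniform distribution on $v\in\{1,\ldots,k\}$. By
(\ref{eq:VR}) and (\ref{eq:exp}), any two distinct vectors among $\sqrt2\Re\widehat\eta(r)$ and
$\sqrt2\Im\widehat\eta(r)$, $1\le r\le T^\delta$, therefore converge jointly to independent
$\mathcal N(0,\Sigma)$ vectors, uniformly in the choice of the pair.

Multiply $Q_T$ and its orthogonal sample by $4\pi^2T/b_T^2$, which does not change the supremum
in the statement. Let $F$ be the distribution function of $\|\mathcal N(0,\Sigma)\|^2$, which is
continuous. By (\ref{eq:approx}), for every $x$ we have $P(Q_T\le x)\rightarrow F(x)$,
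$\Ex\widehat F_{M,T}(x)\rightarrow F(x)$ and $\mathrm{var}\,\widehat F_{M,T}(x)\rightarrow0$.
Monotonicity and the continuity of $F$ give uniformity in $x$. \epf

\end{document}
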